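\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathptmx}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Cb}{\overline{\mathbb{C}}_+}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{\bf A sharp communication law for delay compensation in the 1D heat equation by dense arrays of identical LTI controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much communication is needed to compensate a known input delay $r$ in the unstable heat equation $z_t=z_{xx}+qz$ on rings of arbitrary length. Equally spaced, collocated point sensors and actuators are served by identical linear time-invariant (LTI) modules. Each module covers a length $L$ and sends $m$ scalar signals to each of its two neighbors. Its order is unrestricted, and it may contain point and distributed delays. We prove that stability of all rings requires $qr\le(m+1)(\pi+2L\sqrt q)$. If $qL^2$ is below an absolute constant, it requires $qr\le\pi(m+1)$. Conversely, if the actuator spacing is less than $\pi/\sqrt q$, we construct finite-dimensional modules with $m\le qr/\pi+o(r)$ which give exponential stability uniformly in the length of the ring. Thus, for sufficiently dense arrays, the least number of links is asymptotic to $qr/\pi$ as $r\to\infty$.
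\end{abstract}

\section{Introduction}
Predictors that compensate an arbitrary input delay in parabolic PDEs were designed by backstepping in \cite{Krstic} and by modal decomposition in \cite{PT,DTV}. Chains of observers, or sub-predictors, go back to \cite{Germani} and were applied to the heat equation in \cite{AhmedAli}. Katz and Fridman \cite{KF} combined both techniques with finite-dimensional observers. They proved that either one handles any delay if the controller is large enough, and they compared the required sizes numerically. Boundary measurements were treated in \cite{LP}. These modal controllers are centralized. Their dimension grows with the number of unstable modes, and hence with the length of the domain.

On a long domain it is natural to use an array of sensors and actuators with local controllers. Static local feedback tolerates small delays \cite{FB}, but a static gain cannot stabilize a mode with growth rate $q$ once $qr\ge1$ (see e.g. \cite[Sect.~3]{KR}). Spatially invariant control was developed in \cite{BPD}, and arrays of identical dynamic modules that exchange signals with their neighbors were studied in \cite{DD}. Design under communication constraints was addressed in \cite{BV,WMYD}. The closest work to ours is \cite{Ballotta}, which describes how a delay changes the spatial spread of optimal feedback gains, with a reaction-diffusion equation as an example. To our knowledge, no lower bound is known on the number of signals that dynamic modules must exchange in order to compensate a long delay. The delay margin bounds of \cite{MM} do not apply, since they concern an unknown delay.

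The two designs of \cite{KF} raise this question. On a long domain, the classical predictor convolves the state with a heat kernel, so every actuator uses every sensor. A sub-predictor is a copy of the plant and couples only neighbors, but the number of copies grows with the delay. Can a more elaborate local controller avoid this growth? If not, what is the best rate?

We answer these questions for identical LTI modules that have to work on rings of every size. Let each module cover a length $L$ and send $m$ scalar signals to each neighbor. We show that $m$ must grow linearly with $r$, whatever the order of the module (Theorem \ref{th:any}). If $qL^2$ is small enough, then $m\ge qr/\pi-1$ (Theorem \ref{th:exact}). For actuator spacing below $\pi/\sqrt q$, we construct finite-dimensional modules with $m\le qr/\pi+o(r)$ (Theorem \ref{th:design}). Hence $q/\pi$ is the exact asymptotic rate for dense arrays. In comparison, a constant-gain chain needs more than $qr$ sub-predictors.

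The use of Poisson integrals to measure the cost of a delay is classical \cite{FL}. Here we apply them along the dispersion curve of the plant and along its mirror image. The sum of the two is bounded in terms of the number of links by an estimate of Bernstein--Walsh type \cite{Ransford}. The design is based on $\cosh(r\sqrt{s^2-q^2})$, the well-known entire analogue of the Chebyshev polynomials.

\smallskip
\emph{Notations and preliminaries:}
$\Cp$ is the open right half-plane, $\Cb$ is its closure and $\hat{\mathbb C}$ is the Riemann sphere. The $L^2$ norm is $\|\cdot\|$. Integrals in $\omega$ are over $\mathbb R$. The Poisson kernel and the Green function of $\Cp$ are
\[
P_\sigma(\omega)=\frac{\Re\sigma}{\pi|\sigma-i\omega|^2},\qquad
G(\sigma,s)=\log\left|\frac{\sigma+\bar s}{\sigma-s}\right|.
\]
$\mathcal A$ is the algebra of functions that are holomorphic in $\Cp$, continuous on $\Cb\cup\{\infty\}$ and real on the real axis. Stable proper real rational functions are dense in $\mathcal A$ for the supremum norm $\|\cdot\|_\infty$.

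$\mathcal E$ is the algebra of entire functions $f$ with $\log|f(s)|\le C(1+\sqrt{|s|})$ on $\Cb$ for some $C$. If $0\not\equiv f\in\mathcal E$ has zeros $s_k$ in $\Cp$, then for $\sigma\in\Cp$
\begin{equation}\label{eq:PJ}
\mathcal J_f(\sigma):=\int P_\sigma(\omega)\log|f(i\omega)|\,d\omega-\log|f(\sigma)|
=\rho_f\Re\sigma+\sum_kG(\sigma,s_k),
\end{equation}
where $\rho_f=-\limsup_{s\to+\infty}s^{-1}\log|f(s)|\ge0$ and the integral converges absolutely. This is the inner--outer factorization \cite[Ch.~II]{Garnett} of $f(s)e^{-C'\sqrt{s+1}}$, which is bounded for large $C'$.

\section{Number of links vs delay}
Let $q,r,\ell>0$, let $p\geq1$ be an integer and let $L=p\ell$. On the ring $\mathbb R/JL\mathbb Z$, $J\ge1$, consider
\begin{equation}\label{eq:PDE}
\begin{aligned}
&z_t(x,t)=z_{xx}(x,t)+qz(x,t),\qquad x\notin\ell\mathbb Z,\\
&z_x(k\ell^-,t)-z_x(k\ell^+,t)=u^k(t-r),\qquad y^k(t)=z(k\ell,t),
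\end{aligned}
\end{equation}
with $z$ continuous in $x$. Thus a delayed heat flux is applied at each node $k\ell$, and the temperature is measured there. Module $j\in\mathbb Z/J\mathbb Z$ serves $p$ consecutive nodes, whose inputs and outputs form $u_j,y_j\in\mathbb R^p$. It sends $v_j^+\in\mathbb R^m$ to the right and $v_j^-\in\mathbb R^m$ to the left. We call $m$ the \emph{number of links}. All modules obey the same equation
\begin{equation}\label{eq:module}
\col\{\dot\xi_j,u_j,v_j^+,v_j^-\}(t)=\int_{[0,\infty)}d\mathcal K(\tau)\,\col\{\xi_j,y_j,v_{j-1}^+,v_{j+1}^-\}(t-\tau).
\end{equation}
Here $\xi_j$ has any finite dimension and $\mathcal K$ is a real matrix measure with compact support, so point and distributed delays are allowed. Let $\mathcal K_0$ be the block of $\mathcal K(\{0\})$ that maps incoming to outgoing messages. For well-posedness of the interconnection we assume
\begin{equation}\label{eq:wp}
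\det\left(I-\mathcal K_0\operatorname{diag}\{w^{-1}I_m,wI_m\}\right)\ne0,\qquad|w|=1.
\end{equation}

A module is called \emph{stabilizing} if, for every $J$, the system \eqref{eq:PDE}, \eqref{eq:module} has no nonzero solution proportional to $e^{st}$ with $\Re s>0$. Let $m_*(r)$ be the least number of links of a stabilizing module. The lower bounds need only this weak notion of stability. Our design will give exponential stability uniformly in $J$.

\subsection{A lower bound for any spacing}
Fix a stabilizing module. We look for solutions that are proportional to $e^{st}$ and are multiplied by $w$ under a shift by $L$. Let $X\in\mathbb C^2$ be the value of $(z,z_x)$ just before the first node of a module. Integration of \eqref{eq:PDE} over a length $L$ gives
\[
wX=\mathcal T(s)X+e^{-rs}\mathcal S(s)u,\qquad y=\mathcal Y(s)X+e^{-rs}\mathcal Z(s)u.
\]
All matrices have entries in $\mathcal E$. Moreover, $\det\mathcal T=1$ and $\operatorname{tr}\mathcal T=2\beta$, where
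\begin{equation}\label{eq:beta}
\beta(s)=\cosh\left(L\sqrt{s-q}\right).
\end{equation}
Note that $\beta(a)\in[-1,1]$ for real $a\le q$. Together with \eqref{eq:module} we obtain a square linear system for $(X,y,\xi,u,v^+,v^-)$. The factor $w$ occurs in $m+2$ columns and $w^{-1}$ occurs in $m$ columns. Without the terms containing $\mathcal S$ and $\mathcal Z$, the system is block triangular. Hence its determinant, divided by $-2w$, has the form
\begin{equation}\label{eq:chi}
\chi(s,w)=\left(\beta(s)-\tfrac12(w+w^{-1})\right)\chi_0(s,w)+e^{-rs}\chi_1(s,w).
\end{equation}
Here $\chi_0$ is the determinant of the controller part, and $\chi,\chi_1$ are combinations of $w^k$, $|k|\le m+1$, with coefficients in $\mathcal E$. As $s\to+\infty$, the ratio $\chi_0/s^{\dim\xi}$ tends to the determinant in \eqref{eq:wp}. Thus $\log|\chi(s,w)|=o(s)$ for $|w|=1$. If $w$ is a root of unity, $\chi(\cdot,w)$ has no zeros in $\Cp$. By Hurwitz's theorem the same holds for all $|w|=1$.

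Define $F(s,b)=\chi(s,w)\chi(s,w^{-1})$, where $b=\frac12(w+w^{-1})$, and set $f_\pm(s)=F(s,\beta(\pm s))$. Then
\begin{enumerate}
\item[(i)] $F$ is a polynomial in $b$ of degree at most $n=2m+2$, with coefficients in $\mathcal E$;
\item[(ii)] for $b\in[-1,1]$, the function $F(\cdot,b)$ has no zeros in $\Cp$ and $\rho_{F(\cdot,b)}=0$;
\item[(iii)] $f_+\in e^{-2rs}\mathcal E$, by \eqref{eq:chi}.
\end{enumerate}
Only these properties will be used. They persist when $F(s,b)$ and $q$ are replaced by $F(s+\epsilon,b)$ and $q-\epsilon$. Our bounds are continuous in $q$, so we may assume that (ii) holds on $\Cb$. For $s\in\Cb$ let $b_1(s),\dots,b_n(s)\in\hat{\mathbb C}\setminus[-1,1]$ be the roots of $F(s,\cdot)$, with missing roots placed at $\infty$.

Let $U(s,a)=\log|F(s,\beta(a))|$. By \eqref{eq:PJ} we have $U(\sigma,a)\le\int P_\sigma(\omega)U(i\omega,a)d\omega$. By (ii), equality holds for real $a\le q$. Therefore
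\begin{align}
2rs\le\mathcal J_{f_+}(s)&=\int P_s(\omega)\left[U(i\omega,i\omega)-U(i\omega,s)\right]d\omega,&&0<s<q,\label{eq:plus}\\
\mathcal J_{f_-}(\sigma)&\ge\int P_\sigma(\omega)\left[U(i\omega,-i\omega)-U(i\omega,-\sigma)\right]d\omega,&&\sigma\in\Cp,\label{eq:minus}
\end{align}
and \eqref{eq:minus} is an equality for real $\sigma>0$. Introduce the following measure on $(0,q)$ and its potentials:
\begin{equation}\label{eq:nu}
d\nu(s)=\frac{2\,ds}{\pi s\sqrt{q^2-s^2}},\qquad
\kappa(\omega)=\int P_s(\omega)d\nu(s)=\frac1{\pi|\omega|\sqrt{\omega^2+q^2}},\qquad
\Psi(\sigma)=\int G(\sigma,s)d\nu(s).
\end{equation}
Then $s\,d\nu(s)$ is a probability measure. Expansion in powers of $1/A$ gives $\Psi(A)=\frac2q\arcsin\frac qA$ for $A\ge q$.

We add $\mathcal J_{f_-}(s)\ge0$ to the right-hand side of \eqref{eq:plus}, integrate with respect to $\nu$ and factor $F(i\omega,\cdot)$. This yields
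\begin{equation}\label{eq:basic}
2r\le\int\sum_{j=1}^n\Phi_0(\omega,b_j(i\omega))\,d\omega,\qquad
\Phi_0(\omega,b)=\int P_s(\omega)\log\left|\frac{(\beta(i\omega)-b)(\beta(-i\omega)-b)}{(\beta(s)-b)(\beta(-s)-b)}\right|d\nu(s),
\end{equation}
with $\Phi_0(\omega,\infty)=0$. Let us justify the change of the order of integration. For small $|\omega|$, the sum $U(i\omega,a)+U(i\omega,-a)$ is a smooth function of $a^2$ near $[0,q^2]$, so the two brackets add up to $O(s^2+\omega^2)$. For the remaining $\omega$ it suffices that $\int P_1(\omega)|U(i\omega,a)|d\omega$ is bounded for $a$ in compact subsets of $(-\infty,q]$. This follows from the growth bound in $\mathcal E$ and from $\int P_1(\omega)U(i\omega,a)d\omega=U(1,a)$.

Next we bound the contribution of one root. If $b=\cosh(L\gamma)$ with $|\Im\gamma|\le\pi/L$, the solutions of $\beta(a)=b$ are $q+(\gamma+2\pi ik/L)^2$, $k\in\mathbb Z$. They can be listed as $a_0,a_1,\dots$ so that $|a_k-q|\ge(k\pi/L)^2$. Since $\beta$ has order $\frac12$, Hadamard's factorization gives
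\begin{equation}\label{eq:phi}
\Phi_0(\omega,b)=\sum_{k\ge0}\varphi(\omega,a_k),\qquad
\varphi(\omega,a)=\int P_s(\omega)\log\left|\frac{a^2+\omega^2}{a^2-s^2}\right|d\nu(s).
\end{equation}
Write $|\omega|=q\sinh\eta$, $s=q\cos\theta$ and $a=\frac q2(\tau+\tau^{-1})$, where $|\tau|=e^{-g}\le1$. Then
\[
\frac{a^2+\omega^2}{a^2-s^2}=\frac{(1+\tau^2e^{2\eta})(1+\tau^2e^{-2\eta})}{(1-\tau^2e^{2i\theta})(1-\tau^2e^{-2i\theta})},\qquad
P_s(\omega)d\nu(s)=\kappa(\omega)\,\frac2\pi\,\frac{\sinh2\eta\;d\theta}{\cosh2\eta+\cos2\theta}.
\]
The last fraction is the Poisson kernel of the unit disc at the point $-e^{-2\eta}$, in the variable $e^{2i\theta}$. Hence
\begin{equation}\label{eq:key}
\varphi(\omega,a)=\kappa(\omega)\log\left|\frac{1+\tau^2e^{2\eta}}{1+\tau^2e^{-2\eta}}\right|
\le\varphi(\omega,q\cosh g)=2\kappa(\omega)\left[\eta-\operatorname{artanh}(\tanh\eta\,\tanh g)\right].
\end{equation}
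The right-hand side is nonnegative and decreases in $g$. By the Poisson formula,
\begin{equation}\label{eq:intphi}
\int\varphi(\omega,\pm a)\,d\omega=\Psi(a),\quad a\in\Cp.\qquad\text{In particular,}\quad\int2\kappa(\omega)\eta\,d\omega=\Psi(q)=\frac\pi q.
\end{equation}
Since $q\cosh g=\frac12(|a-q|+|a+q|)\ge\max\{q,|a|\}$, we have
\[
\varphi(\omega,a_k)\le\varphi(\omega,A_k),\qquad A_k=\max\{q,(k\pi/L)^2-q\}.
\]
Thus \eqref{eq:basic} implies $2r\le n\sum_k\Psi(A_k)$, that is,
\[
qr\le\pi(m+1)\Lambda,\qquad\Lambda=1+\frac2\pi\sum_{k\ge1}\arcsin\frac q{A_k}.
\]
From $\frac2\pi\arcsin(q/A_k)\le q/A_k\le2qL^2/(k\pi)^2$ we get $\Lambda\le1+qL^2/3$. Alternatively, comparison of the sum with an integral, followed by integration by parts, gives
\[
\Lambda-1\le\frac L\pi\cdot\frac{2q}\pi\int_q^\infty\frac{dA}{A\sqrt{A-q}}=\frac{2L\sqrt q}\pi .
\]
We have proved the following.

\begin{theorem}\label{th:any}
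Consider \eqref{eq:PDE} with $q,r,L>0$. Every stabilizing module \eqref{eq:module}, \eqref{eq:wp} with $m$ links satisfies
\begin{equation}\label{eq:th1}
qr\le(m+1)\min\left\{\pi+2L\sqrt q,\ \ \pi\left(1+\tfrac13qL^2\right)\right\}.
\end{equation}
\end{theorem}

\subsection{The exact constant for dense arrays}
The excess $\Lambda-1$ comes from the solutions $a_k$, $k\ge1$. When $qL^2$ is small and $a_0\in[0,q]$, these lie far in the left half-plane, and they contribute only through the mirror term \eqref{eq:minus}. We remove this contribution by changing the weight of that term.

\begin{theorem}\label{th:exact}
There is an absolute constant $\epsilon_0\in(0,1)$ such that, if $qL^2\le\epsilon_0$ and $r>0$, every stabilizing module \eqref{eq:module}, \eqref{eq:wp} with $m$ links satisfies
\[
qr\le\pi(m+1).
\]
\end{theorem}

\begin{proof}
After rescaling $x$ and $t$ we may take $L=1$ and $q\le\frac1{16}$. All constants below are independent of $q$, $\omega$, $b$ and $F$. Note that if $b=\beta(a)$ with $|a|<1$, then $a_0=a$ and $\Re a_k<-20$ for $k\ge1$.

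\emph{Step 1: a compactly supported weight.}
Let $\vartheta(|\sigma|)\in[0,1]$ be smooth, equal to $1$ for $|\sigma|\le2$ and to $0$ for $|\sigma|\ge3$. The function $\Psi$ extends harmonically to $|\sigma|>q$, is odd in $\Re\sigma$, and is bounded on $|\sigma|\ge\frac12$ uniformly in $q$. Hence $|\Delta(\vartheta\Psi)|\le C\Re\sigma$ for $\sigma\in\Cp$, $2\le|\sigma|\le3$.

Let $\varpi\ge0$ be smooth, positive exactly on $(0,\log4)$ and convex near the ends of this interval. For large $K$ we have $\varpi''+K^2\varpi>0$ on $(0,\log4)$. Set
\[
\tilde\Psi=\vartheta\Psi+K'B,\qquad B(\sigma)=\varpi(\log|\sigma|)\sinh\left(K\left(\tfrac\pi2-|\arg\sigma|\right)\right).
\]
Off the real axis, $\Delta B=|\sigma|^{-2}(\varpi''+K^2\varpi)\sinh(K(\frac\pi2-|\arg\sigma|))$. Thus $\Delta\tilde\Psi\ge0$ there if the constant $K'$ is large. Moreover, $\tilde\Psi\ge0$, $\tilde\Psi=\Psi$ for $|\sigma|\le1$, and $\tilde\Psi=0$ for $|\sigma|\ge4$.

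The difference $\tilde\Psi-\Psi$ vanishes on $i\mathbb R$ and at infinity. It is therefore the Green potential of $\nu_1=-\frac1{2\pi}\Delta(\tilde\Psi-\Psi)$. This measure has a bounded nonnegative line density on $[1,4]$, and an area density with values in $[-C\Re\sigma,0]$ on $1\le|\sigma|\le4$. In particular, $\int P_\sigma(\omega)|d\nu_1(\sigma)|\le CP_1(\omega)$. The function $\kappa_1(\omega)=\int P_\sigma(\omega)d\nu_1(\sigma)$ is the inward normal derivative of $\frac1{2\pi}(\tilde\Psi-\Psi)$ at $i\omega$. Hence
\begin{equation}\label{eq:kappa1}
\kappa_1(\omega)=0\ \text{ for }|\omega|\le1,\qquad\kappa+\kappa_1\ge0.
\end{equation}
Also, $\int\Re\sigma\,d(\nu+\nu_1)=\frac12\lim_{s\to+\infty}s\tilde\Psi(s)=0$. So \eqref{eq:PJ} gives
\[
\int\mathcal J_{f_-}\,d(\nu+\nu_1)=\sum_k\tilde\Psi(s_k)\ge0,
\]
where $s_k$ are the zeros of $f_-$ in $\Cp$. Since $\nu_1\le0$ off the real axis, \eqref{eq:minus} bounds this integral from above. As in \eqref{eq:basic}, with Tonelli's theorem for the area part, we obtain
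\begin{equation}\label{eq:basic2}
2r\le\int\sum_{j=1}^n\Phi(\omega,b_j(i\omega))\,d\omega,\qquad\Phi=\Phi_0+\Phi_1,\quad
\Phi_1(\omega,b)=\int P_\sigma(\omega)\log\left|\frac{\beta(-i\omega)-b}{\beta(-\sigma)-b}\right|d\nu_1(\sigma).
\end{equation}

\emph{Step 2: the remainder for roots near $\beta(0)$.}
For $|a|<1$ let $e(\omega,a)=\Phi(\omega,\beta(a))-\varphi(\omega,a)$. We use \eqref{eq:intphi} for $\Phi_0$, and \eqref{eq:PJ} with $f(s)=\beta(-s)-\beta(a)$ for $\Phi_1$. This gives
\begin{equation}\label{eq:mean}
\int e(\omega,a)\,d\omega=\sum_{k\ge1}\Psi(-a_k)+\sum_{k\ge1}(\tilde\Psi-\Psi)(-a_k)=0.
\end{equation}
Define, with the branches that vanish at $a=0$,
\[
\lambda(x,a)=\log\frac{x\,(\beta(x)-\beta(a))}{(x-a)(\beta(x)-\beta(0))},\qquad
\lambda_1(x,a)=\lambda(x,a)+\log\left(1-\frac ax\right).
\]
The function $\lambda$ is holomorphic for $|a|<1$, $\Re x>-20$, and $\lambda_1$ is used only for $|x|\ge1$. Then $e(\omega,a)-e(\omega,0)=\Re E(\omega,a)$, where
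\begin{align*}
E(\omega,a)={}&\int P_s(\omega)\left[\lambda(i\omega,a)+\lambda(-i\omega,a)-\lambda(s,a)-\lambda(-s,a)\right]d\nu(s)\\
&+\kappa_1(\omega)\lambda_1(-i\omega,a)-\int P_\sigma(\omega)\lambda_1(-\sigma,a)\,d\nu_1(\sigma).
\end{align*}
$E$ is holomorphic in $a$ and $E(\omega,0)=0$. Thus \eqref{eq:mean} implies $\int E(\omega,a)d\omega=0$.

The ratio $E/P_1$ is a Lipschitz function of the point $\frac{i\omega-1}{i\omega+1}$ of the unit circle, uniformly in $q$ and $|a|\le\frac12$. Indeed, consider first bounded $\omega$. The first integral is an average, with respect to $s\,d\nu(s)$, of divided differences of a holomorphic function of $x^2$ at $-\omega^2$ and $s^2$. For $\kappa_1$ and the last integral we use $\Re\sigma\,|\partial_\omega P_\sigma(\omega)|\le C/|\sigma-i\omega|$, which is integrable in area. Near $\omega=\infty$, the functions $P_\sigma/(P_1\Re\sigma)$ and $\log(1\pm ia/\omega)$ are analytic in $1/\omega$, whereas $\lambda_1(\pm i\omega,a)$ and its derivative decay faster than any power.

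Consequently $E/P_1=\sum_{k\ne0}c_k(a)\left(\frac{i\omega-1}{i\omega+1}\right)^k$, where the $c_k$ are holomorphic and $\sum k^2|c_k(a)|^2\le C$ for $|a|\le\frac12$. Let
\[
Y(s,a)=\sum_{k\ge1}\left(c_k(a)+\overline{c_{-k}(\bar a)}\right)\left(\frac{s-1}{s+1}\right)^k .
\]
This function is holomorphic in $(s,a)$ and continuous up to $\Re s=0$. For real $a$ we have $\Re E=P_1\Re Y(i\omega,a)$. By Cauchy's estimates in $a$, for $|a|\le\frac14$,
\begin{equation}\label{eq:Y}
Y(1,a)=0,\qquad|Y|\le C_1,\qquad\left|\Re E(\omega,a)-P_1(\omega)\Re Y(i\omega,a)\right|\le C_2|\Im a|\,P_1(\omega).
\end{equation}

\emph{Step 3: extension to all roots.}
Let $h(b)$ be a multiple of the harmonic measure of $[-1,\cos\frac14]$ in $\hat{\mathbb C}\setminus[-1,1]$. The set $\beta(\{|a|<\frac15\})$ contains a neighborhood of $[\cos\frac14,1]$ that does not depend on $q$. We fix the multiple so that $h>1$ outside this set. Note that $h(b)\to0$ as $b\to1$. Define
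\[
\mathcal N(s,b)=\begin{cases}\min\{\Re Y(s,a),\ C_1(2-3h(b))\},&b=\beta(a),\ |a|<\frac14,\\
C_1(2-3h(b)),&\text{otherwise}.\end{cases}
\]
The two formulas agree for $\frac15\le|a|<\frac14$. So $\mathcal N$ is bounded and continuous, and it is locally a minimum of real parts of holomorphic functions. Outside a discrete set of $s$, the roots $b_j(s)$ are locally holomorphic maps into $\hat{\mathbb C}$. Hence the bounded continuous function $\sum_j\mathcal N(s,b_j(s))$ is superharmonic in $\Cp$. Since $\mathcal N(1,\cdot)\le0$,
\begin{equation}\label{eq:null}
\int P_1(\omega)\sum_{j=1}^n\mathcal N(i\omega,b_j(i\omega))\,d\omega\le\sum_{j=1}^n\mathcal N(1,b_j(1))\le0.
\end{equation}

\emph{Step 4: a pointwise bound.}
We claim that for small $q$, all $\omega\ne0$ and all $b\in\hat{\mathbb C}\setminus[-1,1]$,
\begin{equation}\label{eq:pointwise}
\Phi(\omega,b)\le2\kappa(\omega)\eta+e(\omega,0)+P_1(\omega)\mathcal N(i\omega,b).
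\end{equation}
Substitution into \eqref{eq:basic2}, with \eqref{eq:intphi}, \eqref{eq:mean} and \eqref{eq:null}, then gives $2r\le n\pi/q$, which is the assertion.

Fix $c_0\le\min\{\frac15,C_2^{-1}\}$ so small that $h(\beta(a))\le\frac13$ whenever $|a|\le c_0$ and $q\le c_0/2$. Assume $q\le c_0/2$.

First let $b=\beta(a)$ with $|a|\le c_0$. Then $\mathcal N=\Re Y$. We have $\kappa\tanh\eta=\frac1{\pi(\omega^2+q^2)}\ge P_1$. From $|\Im a|\le q\sinh g$ we get $\tanh g\ge|\Im a|/\sqrt{q^2+|\Im a|^2}\ge|\Im a|/(2c_0)$. Hence \eqref{eq:key} gives
\[
\varphi(\omega,a)\le2\kappa\eta-c_0^{-1}|\Im a|\,P_1,
\]
and \eqref{eq:pointwise} follows from \eqref{eq:Y}.

For all other $b$ we show that
\begin{equation}\label{eq:far}
\Phi(\omega,b)-e(\omega,0)\le2\kappa(\omega)\log^+|\omega|+C_3P_1(\omega),
\end{equation}
where $C_3$ depends only on $c_0$. The value of $\Phi$ does not change if each $|\beta(x)-b|$ is replaced by $d(x)=|\beta(x)-b|/(1+|b|)$. This also covers $b=\infty$. We have $d(x)\le1+|\beta(x)|$, and $d\ge c>0$ on $[-q,q]$. Furthermore, $\int_1^4|\log d(-\sigma)|d\sigma\le C$, because $\beta'$ is bounded away from zero on $[-4,-1]$. As the area part of $\nu_1$ is nonpositive,
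\begin{equation}\label{eq:nu1bound}
-\int P_\sigma(\omega)\log d(-\sigma)\,d\nu_1(\sigma)\le CP_1(\omega).
\end{equation}
For $|\omega|\le1$, \eqref{eq:kappa1} and \eqref{eq:nu1bound} give $\Phi_1\le C$. The inequality $\log|1+x|\le|x|$ in \eqref{eq:phi} gives $\Phi_0\le\frac1\pi\sum_k(|a_k|^2-q^2)^{-1}\le C$. Since $|e(\omega,0)|\le C$ for such $\omega$, we obtain \eqref{eq:far}. For $|\omega|\ge1$ we have $\kappa+|\kappa_1|\le CP_1$, and $|\beta(\pm i\omega)-\beta(0)|$ is comparable to $1+|\beta(i\omega)|$. Using $\kappa+\kappa_1\ge0$ and \eqref{eq:nu1bound}, we find
\begin{align*}
\Phi(\omega,b)&\le(2\kappa+\kappa_1)\log(1+|\beta(i\omega)|)+CP_1,\\
e(\omega,0)&\ge(2\kappa+\kappa_1)\log(1+|\beta(i\omega)|)-2\kappa\log|\omega|-CP_1.
\end{align*}
This proves \eqref{eq:far}.

Finally, $\eta\ge\log(|\omega|/q)$ for $|\omega|\ge1$, and by concavity $\eta\ge|\omega|\log(1/q)$ for $|\omega|\le1$. In both cases
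\[
2\kappa\,(\eta-\log^+|\omega|)\ge2\log(1/q)\,P_1.
\]
Thus \eqref{eq:far} implies \eqref{eq:pointwise} as soon as $2\log(1/q)\ge C_3+\sup|\mathcal N|$.
\end{proof}

\subsection{Finite-dimensional design}
We now assume $q\ell^2<\pi^2$. It is enough to treat $p=1$, $L=\ell$, since merging consecutive modules does not change $m$. Let
\[
\alpha(s)=\frac{\sinh(\ell\sqrt{s-q})}{2\sqrt{s-q}},\qquad s_-=q-\frac{\pi^2}{\ell^2}<0.
\]
For signals proportional to $w^j$, with $|w|=1$ and $b=\frac12(w+w^{-1})$, the transfer function of \eqref{eq:PDE} is $e^{-rs}\alpha(s)/(\beta(s)-b)$. The functions $\alpha$ and $\beta+1$ have no zeros in $\Re s>s_-$. In this half-plane, $\alpha,\beta\to\infty$ and $\alpha/\beta\to0$ as $s\to\infty$. The function $\beta$ maps $[s_-,q]$ increasingly onto $[-1,1]$, with $\beta'\ne0$ on $(s_-,q]$. All other preimages of $[-1,1]$ are real and less than $s_-$.

We first construct a closed-loop characteristic function that has low degree in $b$ and contains the delay when $b=\beta(s)$.

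\begin{prop}\label{pr:R}
Let $q\ell^2<\pi^2$ and $0<\epsilon<|s_-|$. For all large $r$ there exist $H\in\mathcal A$ and a real rational function $R$ of degree $M\le(q+\epsilon)r/\pi+O(\sqrt r)$, without poles on $[-1,1]\cup\{\infty\}$, such that
\begin{equation}\label{eq:RH}
\min_{[-1,1]}R>\|H\|_\infty,\qquad R(\beta(s))+H(s)=O(|e^{-rs}|)\ \text{ as }s\to\infty\text{ in }\Cb.
\end{equation}
\end{prop}

\begin{proof}
Constants in this proof do not depend on $r$. By the above properties of $\beta$ and compactness, $[-\epsilon,q]$ has a neighborhood $\Omega$, symmetric about $\mathbb R$, such that
\begin{equation}\label{eq:sep}
|\beta(s)-\beta(\sigma)|\ge c\min\{1,|s-\sigma|\},\qquad\sigma\in\Omega,\ s\in\Omega\cup\Cb.
\end{equation}
Let $q_\epsilon=q+\epsilon$ and $\zeta(s)=\sqrt{(s+\epsilon)^2-q_\epsilon^2}$ with $\Re\zeta\ge0$. Define the meromorphic function
\[
T(s)=\frac{q_\epsilon}{(s+\epsilon+q_\epsilon)\,(2+\cosh r\zeta(s))}.
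\]
On $[-\epsilon,q]$ the value $\zeta$ is imaginary, so $T\ge\frac16$ there. In $\Cb$, $\Re\zeta$ vanishes only on $[0,q]$, and $\Re\zeta\ge\Re s+\epsilon/2$ for large $|s|$. Hence, for large $r$, $e^{rs}T(s)\to0$ as $s\to\infty$ in $\Cb$.

Let $\theta_0=\sqrt{q_\epsilon^2-\epsilon^2/4}$, and let $\theta$ be the largest multiple of $2\pi/r$ not exceeding $\theta_0$. Let $\Gamma_\delta$ be the image of the polygonal path $-i\theta,\ \delta-i\theta,\ \delta+i\theta,\ i\theta$ under $\zeta\mapsto-\epsilon+\sqrt{q_\epsilon^2+\zeta^2}$. It is a Jordan curve that surrounds $[-\epsilon/4,q]$ and crosses $\mathbb R$ near $-\epsilon/2$ and to the right of $q$. Fix $\delta>0$ so small that $\Gamma_{2\delta}$ and its interior lie in $\Omega$, and that $s\in\Cb$, $\Re\zeta(s)\le2\delta$ imply $|\Im\zeta(s)|\le\theta_0-\delta$. On the horizontal sides of the path, $\cosh r\zeta=\cosh(r\Re\zeta)$. On the vertical side, $|\cosh r\zeta|\ge\sinh r\delta$. Therefore
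\begin{equation}\label{eq:small}
\int_\Gamma|T(\sigma)|\,|d\sigma|=O(1/r),\qquad\Gamma\in\{\Gamma_\delta,\Gamma_{2\delta}\}.
\end{equation}
For large $r$ both curves enclose the same $r\theta/\pi$ poles $s_k$ of $T$. They are given by $r\zeta=\operatorname{arccosh}2+i\pi(2k+1)$, $|\Im\zeta|<\theta$. These poles are simple, come in conjugate pairs, have residues $t_k=O(1/r)$ and satisfy $|\Im s_k|\ge c/r^2$. Put
\[
R_1(b)=\sum_k\frac{t_k\,\beta'(s_k)}{b-\beta(s_k)}.
\]
This is a real rational function. By \eqref{eq:sep}, $|\Im\beta(s_k)|\ge c/r^2$, so $R_1=O(r^2)$ on $\mathbb R$. For $s\in\Omega\cup\Cb$, the residue theorem gives
\[
\frac1{2\pi i}\oint_\Gamma\frac{T(\sigma)\beta'(\sigma)}{\beta(s)-\beta(\sigma)}\,d\sigma=
\begin{cases}R_1(\beta(s))-T(s),&s\text{ inside }\Gamma,\\R_1(\beta(s)),&s\text{ outside }\Gamma.\end{cases}
\]
Let $s\in\Cb\cup[-\epsilon/4,0]$. If $\Re\zeta(s)\le3\delta/2$ we use $\Gamma_{2\delta}$. Otherwise we use $\Gamma_\delta$ and $T(s)=O(e^{-r\delta})$. In both cases the distance from $s$ to the curve is bounded below. By \eqref{eq:sep} and \eqref{eq:small}, the function $H_1=T-R_1\circ\beta$ belongs to $\mathcal A$ and is $O(1/r)$ on $\Cb\cup[-\epsilon/4,0]$. In particular,
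\begin{equation}\label{eq:R1}
R_1\ge\tfrac16-O(1/r)\quad\text{on }[\beta(-\epsilon/4),1].
\end{equation}

It remains to treat $I_-=[-1,\beta(-\epsilon/4)]$, which corresponds to stable modes. This interval is disjoint from the compact set $S=\beta(\Cb)\cup\{\infty\}$. By Runge's theorem and symmetrization, there is a real rational $\varrho$, independent of $r$, with $|\varrho|\le\frac12$ on $I_-$ and $|\varrho-3|\le1$ on $S$. Let $R_2=1/(1+\varrho^{2\lceil\sqrt r\rceil})$. Then $0\le R_2\le1$ on $\mathbb R$. Moreover, $1-R_2$ on $I_-$ and $R_2$ on $S$ are both $O(4^{-\sqrt r})$. Set
\[
R=(1-R_2)R_1+R_2,\qquad H=(1-R_2\circ\beta)H_1-R_2\circ\beta.
\]
Then $R\circ\beta+H=(1-R_2\circ\beta)T$, which gives the second condition in \eqref{eq:RH}. As $r\to\infty$ we have $\|H\|_\infty\to0$ and $R\to1$ uniformly on $I_-$. By \eqref{eq:R1}, $R\ge\frac16-O(1/r)$ on the rest of $[-1,1]$. Finally, $\deg R\le r\theta/\pi+O(\sqrt r)$.
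\end{proof}

We now turn Proposition \ref{pr:R} into a module. Let $Q$ be the denominator of $R$, chosen positive on $[-1,1]$. Write
\[
\Pi(s,b)=Q(b)\left(R(b)+H(s)\right)=\sum_{k=0}^M\pi_k(s)(b+1)^k,\qquad\pi_k\in\mathcal A.
\]
By \eqref{eq:RH}, $\Re\Pi\ge c>0$ on $\Cb\times[-1,1]$. From here on, constants may depend on $r$ but not on $J$. Define
\begin{equation}\label{eq:DN}
D(s,b)=\sum_{k=0}^M\pi_k(s)\sum_{l=0}^{M-k}\frac{(b+1)^{k+l}}{(\beta(s)+1)^l},\qquad
N(s,b)=\frac{e^{rs}\,\Pi(s,\beta(s))}{\alpha(s)(\beta(s)+1)^M}\,(b+1)^{M+1}.
\end{equation}
Both are polynomials in $b$ of degree at most $m:=M+1$ with coefficients in $\mathcal A$. For $N$ this follows from \eqref{eq:RH} and $\alpha\to\infty$. Summation of the geometric series gives
\[
(\beta-b)D+e^{-rs}\alpha N=(\beta+1)\Pi.
\]
To avoid an algebraic loop, we take $\mu>0$ and consider
\begin{equation}\label{eq:chimu}
\chi_\mu(s,b)=(\beta-b)(\mu s+D)+e^{-rs}\alpha N .
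\end{equation}
Outside a disc that does not depend on $\mu$, the ratio $\chi_\mu/(\beta-b)=\mu s+\frac{\beta+1}{\beta-b}\Pi$ has real part at least $c/2$. Inside this disc, $\chi_\mu\ne0$ if $\mu$ is small. We fix such a $\mu$. Then, with a new $c>0$,
\begin{equation}\label{eq:lower}
|\chi_\mu(s,b)|\ge c(1+|s|)\,|\beta(s)+1|,\qquad s\in\Cb,\ b\in[-1,1].
\end{equation}
Since $|\alpha|+|\beta-b|\le C|\beta+1|$, this bound survives small uniform perturbations of the coefficients of $D$ and $N$. We replace these coefficients by stable proper real rational functions, keeping the notation. Now $\chi_\mu/(s(\beta+1))\to\mu$ as $s\to\infty$ in a half-plane slightly larger than $\Cb$, uniformly in $b$. By compactness, \eqref{eq:lower} extends to $\Re s\ge-\delta$ for some new $\delta>0$.

Write $D=\sum_{|k|\le m}d_{|k|}(s)w^k$ and $N=\sum_{|k|\le m}n_{|k|}(s)w^k$. Module $j$ computes $o_{j,k}=d_ku_j+n_ky_j$, $0\le k\le m$, by stable finite-dimensional filters, and implements
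\begin{equation}\label{eq:ctrl}
\begin{aligned}
&v^\pm_{j,k}=o_{j,k}+v^\pm_{j\mp1,k+1},\quad1\le k\le m,\qquad v^\pm_{j,m+1}=0,\\
&\mu\dot u_j=-o_{j,0}-v^+_{j-1,1}-v^-_{j+1,1}.
\end{aligned}
\end{equation}
This is a module \eqref{eq:module} with $m$ links and without delays. Its state $\xi_j$ consists of $u_j$ and the filter states. Condition \eqref{eq:wp} holds because $\mathcal K_0$ is strictly triangular. Elimination of the messages gives $\mu\dot u_j=-\sum_{|k|\le m}o_{j+k,|k|}$. By the step method, any $z(\cdot,0)\in L^2$, states $\xi_j(0)$ and input histories in $L^2(-r,0)$ determine a unique solution with $z\in C([0,\infty),L^2)\cap L^2_{\rm loc}([0,\infty),H^1)$.

For the stability analysis let
\[
V(t)=\|z(\cdot,t)\|^2+\sum_j\left(|\xi_j(t)|^2+\int_{t-r}^t|u_j(\tau)|^2d\tau\right).
\]
Since $q<\pi^2/\ell^2$, for large $K$ the form $\int_0^\ell(z_x^2-qz^2)dx+\frac K2(z(0)^2+z(\ell)^2)$ is coercive on $H^1(0,\ell)$. Consider the heat equation with fluxes $-Kz(j\ell,t)+\psi_j(t)$ at the nodes. Summing over the cells and decreasing $\delta$ if necessary, we obtain the energy estimate
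\begin{equation}\label{eq:energy}
\sup_{t\ge0}e^{2\delta t}\|z(\cdot,t)\|^2+\sum_j\int_0^\infty e^{2\delta t}|z(j\ell,t)|^2dt
\le C\|z(\cdot,0)\|^2+C\sum_j\int_0^\infty e^{2\delta t}|\psi_j(t)|^2dt.
\end{equation}
Equation \eqref{eq:PDE} has this form with $\psi_j(t)=u_j(t-r)+Ky_j(t)$. Let $y^0$ be the output of this auxiliary equation produced by $z(\cdot,0)$ and the input history alone. Let $o^0$ be the contribution of the initial filter states to $\mu\dot u$. For small $\delta$, the $L^2$ norms of $e^{\delta t}y^0$ and $e^{\delta t}o^0$ are at most $C\sqrt{V(0)}$. The discrete Fourier transform in $j$ and the Laplace transform in $t$ lead to
\[
\begin{bmatrix}\beta-b&-e^{-rs}\alpha\\N&\mu s+D\end{bmatrix}\begin{bmatrix}\hat y\\\hat u\end{bmatrix}
=\begin{bmatrix}(\beta-b+K\alpha)\hat y^0\\\mu u(0)+\hat o^0\end{bmatrix}.
\]
The determinant is $\chi_\mu$. By \eqref{eq:lower}, $\hat y$ and $\hat u$ are holomorphic in $\Re s>-\delta$ and satisfy
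\[
|\hat y|+|\hat u|\le C\left(|\hat y^0|+|\hat o^0|+\frac{|u(0)|}{1+|s|}\right)
\]
uniformly in $b$. By the Paley--Wiener and Parseval theorems, the $L^2$ norms of $e^{\delta t}y$ and $e^{\delta t}u$ are at most $C\sqrt{V(0)}$. Then \eqref{eq:energy} bounds $z$, and stability of the filters bounds their states. By \eqref{eq:ctrl}, $e^{\delta t}\dot u$ obeys the same $L^2$ bound, which bounds $e^{\delta t}u(t)$ pointwise. Since $\epsilon$ in Proposition \ref{pr:R} is arbitrarily small, we obtain the following.

\begin{theorem}\label{th:design}
Consider \eqref{eq:PDE} with $0<q\ell^2<\pi^2$, and let $\epsilon>0$. For every sufficiently large $r$ there exist a finite-dimensional module \eqref{eq:module}, \eqref{eq:wp} without internal delays and with $m\le(q+\epsilon)r/\pi$ links, and constants $C,\delta>0$, such that
\[
V(t)\le Ce^{-2\delta t}V(0),\qquad t\ge0,
\]
for all ring sizes $J$ and all initial conditions.
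\end{theorem}

Theorems \ref{th:any}--\ref{th:design} together determine the growth of $m_*$.

\begin{corollary}\label{cor}
If $0<q\ell^2<\pi^2$, then $m_*(r)$ lies between two positive multiples of $r$ for large $r$. If $0<qL^2\le\epsilon_0$, then
\[
\lim_{r\to\infty}\frac{m_*(r)}r=\frac q\pi .
\]
Both statements remain true if $m_*$ is defined using only finite-dimensional modules that give exponential stability uniformly in $J$.
\end{corollary}

\begin{remark}
The lower bounds cover arrays of different single-node controllers that repeat with period $p$, since one period forms a module. They give no restriction when the period is allowed to grow freely with $r$. We have not computed $\epsilon_0$, so \eqref{eq:th1} should be used for concrete data. Theorem \ref{th:design} controls only the number of links. It gives no bound on the order, the gains or the overshoot.
\end{remark}

\subsection{Example}
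Let $q=3$, as in the example of \cite{KF}, and let $\ell=L=0.25$. Theorem \ref{th:any} gives $m\ge0.898\,r-1$. In particular, no identical LTI modules without communication can stabilize all rings when $r\ge1.12$. Theorem \ref{th:design} gives $m_*(r)\le0.955\,r$ for large $r$. Thus the explicit bounds fix the growth rate within $7\%$.

For comparison, consider a chain of $M$ copies of the heat equation, each predicting over $r/M$ with a constant distributed injection gain $l$. The spatial mean of the first prediction error obeys $\dot e(t)=qe(t)-le(t-r/M)$. This equation is asymptotically stable for some $l$ only if $M>qr$. Each copy couples neighboring cells in both directions, so $M$ plays the role of $m$. For long delays, such a chain uses at least $\pi-o(1)$ times as many links as the design of Theorem \ref{th:design}. Table \ref{tab} lists the two necessary conditions.

\begin{table}[h]
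\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$r$&1.2&2.8&5&10&20&50\\\hline
Any module: $m\ge$&1&2&4&8&17&44\\\hline
Constant-gain chain: $M\ge$&4&9&16&31&61&151\\\hline
\end{tabular}
\caption{Lower bounds for $q=3$, $L=0.25$, from \eqref{eq:th1} and from $M>qr$.}\label{tab}
\end{table}

\section{Conclusion}
For identical LTI modules that stabilize the delayed 1D heat equation on rings of every size, local dynamics cannot replace communication. The number of signals exchanged by neighbors must grow linearly with the delay. For sufficiently dense arrays the optimal asymptotic rate is $q/\pi$, and finite-dimensional modules attain it. The exact rate for coarse arrays and the size of the $o(r)$ term remain open.

\end{document}
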